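# COVARIANCES OF LIMIT EMPIRICAL PROCESSES UNDER ASSOCIATION: A CHARACTERIZATION UP TO CLOSURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the strictly stationary associated sequences of uniform variables with geometrically decreasing covariances. Their empirical processes have Gaussian limits, whose covariance functions are pointwise at least that of the Brownian bridge. We ask whether association imposes anything else, and prove that, up to closure, it does not. Every continuous covariance function that vanishes on the boundary of the unit square and satisfies this inequality is a uniform limit of such limit covariances. On a finite grid, every positive definite matrix satisfying the inequality strictly is attained exactly. The closure cannot be omitted. We deduce, again up to closure, the joint range of the largest eigenvalue and the trace of the corresponding integral operator. We also find sharp lower bounds for the asymptotic size of the Kolmogorov-Smirnov test and for the mean of the limit of Pearson's statistic.

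**Keywords:** association, empirical process, limit covariance, eigenvalues, tests of fit.

**AMS Subject Classification (2020):** 60E15, 60G10, 62G30, 62G10.

## 1. Introduction

Let $X_i$, $i\in\mathbb Z$, be a strictly stationary sequence of uniform $[0,1]$ variables. When the dependence fades fast enough, its empirical process has a centered Gaussian limit $G$ with covariance function

$$\Gamma(s,t)=\Gamma_0(s,t)+\sum_{k=1}^\infty\Big(\varphi_k(s,t)+\varphi_k(t,s)\Big),\tag{1.1}$$

where $\Gamma_0(s,t)=s\wedge t-st$ and $\varphi_k(s,t)=\mathrm P(X_0\le s,X_k\le t)-st$. We are concerned with sequences that are associated in the sense of Esary, Proschan and Walkup [7]: any two bounded, coordinatewise nondecreasing functions of finitely many of the variables have nonnegative covariance. For these, convergence was obtained by Yu [15] and, under a weaker decrease rate, by Louhichi [11].

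Henriques and Oliveira [9] estimated $\Gamma$, and the eigenvalues of the integral operator it defines, obtaining almost sure rates when the covariances decrease geometrically. Their work suggests a prior question: *which functions $\Gamma$ are there to be estimated?* Two restrictions are evident. The function $\Gamma$ is nonnegative definite and, as association gives $\varphi_k\ge0$, it satisfies $\Gamma\ge\Gamma_0$ pointwise. Association involves all the finite dimensional distributions, so one might expect many more.

We have not found this question in the literature. The closest result is the theorem of Pitt [13], that a Gaussian vector is associated if and only if its covariances are nonnegative. It shows that $G$ is associated, but does not produce a sequence having $G$ as its limit. The compatibility of an autocovariance with a given marginal distribution or range of values is studied, for example, in Lee [10] and Emery and Lantuéjoul [6], without requiring association. The effect of (1.1) on tests of fit is considered in Moore [12], Gleser and Moore [8] and Chicheportiche and Bouchaud [4]. In particular, [8] proves that the classical tests reject too often under a positive dependence condition that makes $\Gamma-\Gamma_0$ nonnegative definite.

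We show that, up to uniform closure, the two evident restrictions are the only ones on a continuous function vanishing on the boundary of the square, even if the covariances must decrease geometrically (Theorem 5.3). On a finite grid, their strict versions suffice for exact realization (Theorem 5.2).

Thus $G$ may be almost of rank one while having almost the variances of the Brownian bridge, and the conclusion of Gleser and Moore fails under association. The infimum of the asymptotic size of the nominal $5\%$ Kolmogorov-Smirnov test is about $0.66\%$. For Pearson's statistic with $m$ equiprobable cells, the infimum of the mean of the limit is $\frac12\ln m+O(1)$, against $m-1$ under independence.

The usual way of building associated sequences, through nondecreasing functions of independent variables, cannot give the characterization (Remark 5.5). We use instead a negative feedback that cancels the fluctuations of an independent sample and replaces them by prescribed ones. The main work is to prove that the outcome is associated.

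## 2. Definitions and assumptions

Write $c_k=\mathrm{Cov}(X_0,X_k)$. We consider the following assumptions:

**(A1)** $X_i$, $i\in\mathbb Z$, is strictly stationary and associated, and $X_0$ is uniform on $[0,1]$.

**(A2)** $c_k=O(\rho^k)$ for some $\rho\in(0,1)$, which may depend on the sequence.

Quantile transformations preserve association, so our constructions carry over to any continuous marginal distribution.

Under (A1), $\varphi_k$ is nonnegative, is 1-Lipschitz in each variable and vanishes on the boundary of $[0,1]^2$. Its integral is $c_k$, by Hoeffding's formula. This gives the familiar bound

$$0\le\varphi_k(s,t)\le 2c_k^{1/3}.\tag{2.1}$$

According to Louhichi [11], if (A1) holds and $c_k=O(k^{-a})$ for some $a>4$, then $n^{-1/2}\sum_{i=1}^n(I_{[0,s]}(X_i)-s)$ converges in distribution in $D[0,1]$ to a continuous centered Gaussian process $G$ with covariance (1.1). This covers (A2).

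Let $\mathcal C$ be the set of functions (1.1) arising from sequences satisfying (A1) and (A2). Let $\mathcal K$ be the set of continuous, symmetric, nonnegative definite functions $K$ on $[0,1]^2$ that vanish on the boundary and satisfy $K\ge\Gamma_0$ pointwise. The set $\mathcal K$ is closed under uniform convergence. By (2.1) the series (1.1) converges uniformly, so $\mathcal C\subset\mathcal K$.

Section 3 describes the construction and Section 4 proves that it is associated. The characterization is obtained in Section 5. It is applied to eigenvalues in Section 6 and to tests of fit in Section 7.

## 3. Notation and preliminary results

Coordinates of vectors in $\mathbb R^d$ are written as superscripts, $e_a$ is the $a$-th unit vector and $|v|=\sum_a|v^a|$. Inequalities between vectors or matrices are entrywise.

Fix a grid $0=s_0<s_1<\dots<s_d<s_{d+1}=1$ and put $C=(\Gamma_0(s_a,s_b))_{a,b=1}^d$. This matrix is positive definite and has positive entries. Fix also a symmetric matrix $\Sigma$ such that

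$$\Sigma\text{ is positive definite and }\Sigma_{ab}>C_{ab}\text{ for all }a,b.\tag{3.1}$$

Let $\psi_a$ be the function that is linear between grid points, equals 1 at $s_a$ and vanishes at the other grid points. For a $d\times d$ matrix $D$ put

$$\mathcal ID(s,t)=\sum_{a,b=1}^dD_{ab}\psi_a(s)\psi_b(t).$$

Each $x$ in $\Delta=\{x:1\ge x^1\ge\dots\ge x^d\ge0\}$ determines a survival function $S_x=\psi_0+\sum_{a=1}^dx^a\psi_a$ on $[0,1]$. The corresponding quantile function $Q(x,u)$ is nondecreasing in both $x$ and $u$. The uniform distribution corresponds to $\bar y=(1-s_1,\dots,1-s_d)$.

Choose $\varepsilon\in(0,1)$ so small that, with $A=(1-\varepsilon)^2C$, the matrix $B_*=\Sigma-C+A$ is positive definite. Put $\delta=\frac\varepsilon4\min_a(s_{a+1}-s_a)$. In the space of pairs $(\mu,B)$, with $\mu\in\mathbb R^d$ and $B$ symmetric, fix a closed ball $\Theta$ centered at $(0,B_*)$, of positive radius, on which

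$$\max_a|\mu^a|\le\delta/2,\qquad B\text{ is positive definite},\qquad B_{ab}>A_{ab}\text{ for all }a,b.\tag{3.2}$$

The construction depends on $(\mu,B)\in\Theta$ and on an integer $\nu\ge2$. The letter $c$ denotes constants that depend only on the grid, $\varepsilon$ and $\Theta$. Set

$$\ell=\nu^3,\qquad\kappa=\nu^{-5},\qquad r=1-\kappa,\qquad w_k=\kappa r^{k-1}\ \ (k\ge1),\qquad w_k=0\ \ (k\le0).$$

Then $\sum_kw_k=1$, $\sum_kw_k^2\le\kappa$ and $\sum_k|w_k-w_{k-1}|=2\kappa$.

For $j\in\mathbb Z$ take the following variables, all independent:

- $\xi_j$ and $U_j$, uniform on $(0,1)$, and $\zeta_j$, uniform on $\{-1,1\}^d$;
- $L_j\in\mathbb R^d$, with independent coordinates of density $\frac\nu2e^{-\nu|x|}$;
- $N_j\in\mathbb R^d$, with independent coordinates, each the difference of two independent gamma variables of shape $1/\ell$ and scale $\nu$, hence of variance $2/\nu$.

Define

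$$Y_j^a=(1-\varepsilon)I_{(s_a,1]}(\xi_j)+\varepsilon\bar y^a,\qquad Z_j=\bar y+\mu+B^{1/2}\zeta_j,\qquad V_j=Z_j-Y_j.$$

Then $|V_j|\le c$, $\mathbb EY_j=\bar y$, $\mathbb EV_j=\mu$ and

$$\mathrm{Cov}(Y_j)=A,\qquad\mathrm{Cov}(Y_j,V_j)=-A,\qquad\mathrm{Cov}(V_j)=A+B.\tag{3.3}$$

With the convention $y^0=1$, $y^{d+1}=0$, the vector $Y_j$ belongs to the open convex set $\mathcal O=\{y:y^a-y^{a+1}>2\delta,\ 0\le a\le d\}$. For $y\in\mathcal O$ and $z\in\mathbb R^d$ define an element of $\Delta$ by

$$M(y,z)=\begin{cases}y+z&\text{if }\max_a|z^a|\le\delta,\\(1,\dots,1)&\text{if }\max_az^a>\delta,\\(0,\dots,0)&\text{otherwise.}\end{cases}$$

Our strictly stationary sequence is

$$X_i=Q\big(M(Y_i,\theta_i+L_i),U_i\big),\qquad\theta_i=\sum_jw_{i-j}(V_j+N_j).\tag{3.4}$$

To see its purpose, note that $\theta_{i+1}-\theta_i=\kappa(Z_i+N_i-Y_i-\theta_i)$. So the partial sums of $Y_i+\theta_i$ follow those of $Z_i+N_i$, whose covariance matrix we may choose. The noises $N_j$ and $L_j$ make conditional expectations almost linear in each $V_j$.

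**Lemma 3.1.** *The function $M$ has the following properties:*

a) *it is nondecreasing in $y$ and in $z$;*

b) *$M(y+he_a,z)\le M(y,z+he_a)$, whenever $h>0$ and $y,y+he_a\in\mathcal O$;*

c) *$\overline M(y,z)=\mathbb EM(y,z+L_0)$ is affine in $y$ and continuously differentiable, and the partial derivatives of its coordinates are bounded by $\nu$.*

**Proof:** Increasing $z$ can only change the case in the definition from the third to one of the others, or from the first to the second. This gives a).

In b) there is equality if both $z$ and $z+he_a$ fall in the first case. Otherwise, $z$ falls in the third case or $z+he_a$ in the second, and the inequality is clear.

Finally, $\overline M(y,z)=\alpha(z)y+\alpha_1(z)$, where $\alpha$ and $\alpha_1$ are convolutions of bounded functions with the density of $L_0$. The weak partial derivatives of this density have $L^1$ norm $\nu$, and the coordinates of $M$ lie in $[0,1]$, so c) follows. ■

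Fix $k\ge1$ and let $W=(W_1,\dots,W_k)$, where $W_i=\sum_lw_{i-l}N_l+L_i$. For $j\in\mathbb Z$ and $v\in\mathbb R^d$ write $v_{[j]}=(w_{1-j}v,\dots,w_{k-j}v)$. The next lemma borrows two devices from differential privacy: the stability of the Laplace distribution under shifts (Dwork, McSherry, Nissim and Smith [5]) and its division into differences of gamma variables (Ács and Castelluccia [1]).

**Lemma 3.2.** *For every nonnegative Borel function $H$, every $j\in\mathbb Z$ and $v\in\mathbb R^d$,*

$$e^{-3|v|/\nu}\,\mathbb EH(W)\le\mathbb EH(W+v_{[j]})\le e^{3|v|/\nu}\,\mathbb EH(W).$$

**Proof:** The lower bound is the upper bound applied to $-v$ and a translate of $H$. The $d$ coordinates are independent and may be shifted one at a time, so we take $d=1$.

For $j\le l<j+\ell$ write $N_l=\gamma_l-\gamma_l'$, as in its definition. Over this block the sums $\sigma=\sum\gamma_l$ and $\sigma'=\sum\gamma'_l$ are independent exponential variables of mean $\nu$. They are independent of the proportions $\pi_l=\gamma_l/\sigma$ and $\pi'_l=\gamma'_l/\sigma'$. Moreover, $\Lambda=\sigma-\sigma'$ has density $e^{-|x|/\nu}/(2\nu)$ and is independent of $\sigma_0=\sigma\wedge\sigma'$. We have

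$$N_l=(\sigma_0+\Lambda^+)\pi_l-(\sigma_0+\Lambda^-)\pi_l'.$$

These expressions are nondecreasing in $\Lambda$ and their sum is $\Lambda$. Replacing $\Lambda$ by $\Lambda+v$ therefore adds $p_lv$ to $N_l$, for some random $p_l\ge0$ with sum 1. Call $W'$ the resulting version of $W$. From the density of $\Lambda$ we get

$$\mathbb EH(W')\le e^{|v|/\nu}\,\mathbb EH(W).$$

The vector $W+v_{[j]}-W'$ has coordinates $v\sum_lp_l(w_{i-j}-w_{i-l})$. It is independent of $L_1,\dots,L_k$, and the sum of the absolute values of its coordinates is at most $2\kappa\ell|v|=2|v|/\nu^2$. Integrating first with respect to $L_1,\dots,L_k$, we find $\mathbb EH(W+v_{[j]})\le e^{2|v|/\nu}\,\mathbb EH(W')$. ■

The pairs $\omega_j=(Y_j,\zeta_j)$ are independent, with a common distribution on a finite set $\Omega$. For $u\in\Omega$, let $Y(u)$ and $V(u)$ be the corresponding values of $Y_j$ and $V_j$. Let $\omega^{j,u}$ be the sequence $\omega$ with $\omega_j$ replaced by $u$. The following identity is a standard product space form of the interpolation used by Pitt [13]; see also Bobkov, Götze and Houdré [3].

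**Lemma 3.3.** *Let $F,\widetilde F$ be continuous functions on $\Omega^{\mathbb Z}$ whose maximal oscillations in the $j$-th coordinate are summable in $j$. Put*

$$\mathcal D_j(\omega,\widetilde\omega)=\mathrm{Cov}_u\big(F(\omega^{j,u}),\widetilde F(\widetilde\omega^{j,u})\big),$$

*where only $u$ is random and has the distribution of $\omega_0$. Then*

$$\mathrm{Cov}\big(F(\omega),\widetilde F(\omega)\big)=\int_0^1\mathbb E\sum_j\mathcal D_j(\omega,\omega^\tau)\,d\tau,$$

*where $\omega^\tau$ is obtained from $\omega$ by resampling each coordinate, independently, with probability $1-\tau$.*

**Proof:** Suppose first that the functions depend on finitely many coordinates. The distribution of $(\omega_j,\omega^\tau_j)$ is $\tau$ times the diagonal coupling plus $1-\tau$ times the independent one. Hence the derivative of $\mathbb EF(\omega)\widetilde F(\omega^\tau)$ with respect to $\tau$ is the integrand above. In general, freeze the coordinates with $|j|>m$ at a fixed value, let $m\to\infty$ and use dominated convergence. ■

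The last lemma is the reason for choosing geometric weights.

**Lemma 3.4.** *Let $R_j,\widetilde R_j\in[0,\infty)^d$ vanish for all but finitely many $j\in\mathbb Z$. Put $T_j=\sum_iw_{i-j}R_i$ and $\widetilde T_j=\sum_iw_{i-j}\widetilde R_i$. For every matrix $D\ge0$,*

$$\sum_j\Big(R_j^\top D\widetilde T_j+T_j^\top D\widetilde R_j\Big)\le\Big(1+\frac1r\Big)\sum_jT_j^\top D\widetilde T_j.$$

**Proof:** As $T_{j-1}=rT_j+\kappa R_j$, and likewise for $\widetilde T_{j-1}$,

$$T_{j-1}^\top D\widetilde T_{j-1}\ge r^2\,T_j^\top D\widetilde T_j+r\kappa\Big(R_j^\top D\widetilde T_j+T_j^\top D\widetilde R_j\Big).$$

Sum over $j\in\mathbb Z$, all the series being convergent, and use $1-r^2=\kappa(1+r)$. ■

## 4. Association of the constructed sequence

Let $f$ be a bounded nondecreasing Borel function on $[0,1]^k$. The function

$$\bar f(x_1,\dots,x_k)=\mathbb Ef\big(Q(x_1,U_1),\dots,Q(x_k,U_k)\big)$$

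is nondecreasing on $\Delta^k$ and affine in each $x_i$. For $y\in\mathcal O^k$ and $t\in(\mathbb R^d)^k$ define

$$\Phi(y,t)=\mathbb E\bar f\big(M(y_1,t_1+W_1),\dots,M(y_k,t_k+W_k)\big).$$

Integrating with respect to the $L_i$ replaces the $i$-th argument by $\overline M(y_i,t_i+W_i-L_i)$. By Lemma 3.1 c), $\Phi$ is then continuously differentiable, with bounded derivatives, and affine in each $y_i$.

For the sequence (3.4), with $Y=(Y_1,\dots,Y_k)$ and $t_i(\omega)=\sum_jw_{i-j}V_j$, we have

$$F(\omega):=\mathbb E\big(f(X_1,\dots,X_k)\mid\omega\big)=\Phi(Y,t(\omega)).$$

This function satisfies the assumptions of Lemma 3.3. Denote by $P_i$ and $R_i$ the gradients $\nabla_{y_i}\Phi$ and $\nabla_{t_i}\Phi$ at $(Y,t(\omega))$. Put $P_i=R_i=0$ for $i\notin\{1,\dots,k\}$, and $T_j=\sum_iw_{i-j}R_i$.

**Lemma 4.1.** *For every $\omega\in\Omega^{\mathbb Z}$, $j\in\mathbb Z$ and $u\in\Omega$,*

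a) $0\le P_j\le R_j$;

b) *with a constant $c$ that does not depend on $f$, $k$ or $\nu$,*

$$\Big|F(\omega^{j,u})-F(\omega)-(Y(u)-Y_j)^\top P_j-(V(u)-V_j)^\top T_j\Big|\le\frac c\nu\big(|P_j|+|T_j|\big).$$

**Proof:** Part a) follows from Lemma 3.1 a) and b), since $\bar f$ is nondecreasing.

Each forward difference of $\Phi$, in a coordinate of $y$ or of $t$, has the form $\mathbb EH(t+W)$ with $H\ge0$. Apply Lemma 3.2, divide by the increment and let it tend to zero. For each first order partial derivative $\partial\Phi$ this gives

$$e^{-3|v|/\nu}\,\partial\Phi(y,t)\le\partial\Phi(y,t+v_{[j]})\le e^{3|v|/\nu}\,\partial\Phi(y,t).\tag{4.1}$$

Now take $t=t(\omega)$ and $v=V(u)-V_j$, so that $|v|\le c$ and $t(\omega^{j,u})=t+v_{[j]}$. Changing first $t$ and then $y_j$, in which $\Phi$ is affine, we get

$$F(\omega^{j,u})-F(\omega)=\int_0^1\sum_{i=1}^kw_{i-j}\,v^\top\nabla_{t_i}\Phi(Y,t+xv_{[j]})\,dx+(Y(u)-Y_j)^\top\nabla_{y_j}\Phi(Y,t+v_{[j]}),$$

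the last term being absent if $j\notin\{1,\dots,k\}$. By (4.1), each partial derivative appearing here differs from its value at $(Y,t)$ by at most $c/\nu$ times that value. This proves b). ■

**Theorem 4.2.** *For every sufficiently large $\nu$ and every $(\mu,B)\in\Theta$, the sequence (3.4) is associated.*

**Proof:** By stationarity it is enough to consider two bounded nondecreasing functions $f,\widetilde f$ of $X_1,\dots,X_k$, with $k$ arbitrary.

The vector $(W,U_1,\dots,U_k)$ is associated, being a limit of nondecreasing functions of independent variables [7]. It is independent of $\omega$ and, for fixed $\omega$, the $X_i$ are nondecreasing functions of it. So the conditional covariance of $f$ and $\widetilde f$ given $\omega$ is nonnegative. It remains to treat the covariance of the conditional expectations $F$ and $\widetilde F$. By Lemma 3.3, it suffices to prove that $\sum_j\mathcal D_j(\omega,\widetilde\omega)\ge0$ for all $\omega,\widetilde\omega$.

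Let $P_j,R_j,T_j$ correspond to $(f,\omega)$, and $\widetilde P_j,\widetilde R_j,\widetilde T_j$ to $(\widetilde f,\widetilde\omega)$. From Lemma 4.1 b) and (3.3) it follows that, with $\eta=c/\nu$,

$$\mathcal D_j\ge P_j^\top A\widetilde P_j-P_j^\top A\widetilde T_j-T_j^\top A\widetilde P_j+T_j^\top(A+B)\widetilde T_j-\eta\big(|P_j|+|T_j|\big)\big(|\widetilde P_j|+|\widetilde T_j|\big).$$

Let $J$ be the matrix with all entries equal to 1. For nonnegative vectors $|v|\,|\widetilde v|=v^\top J\widetilde v$, so the right side equals

$$P_j^\top(A-\eta J)\widetilde P_j-P_j^\top(A+\eta J)\widetilde T_j-T_j^\top(A+\eta J)\widetilde P_j+T_j^\top(A+B-\eta J)\widetilde T_j.$$

In the two middle terms use $P_j\le R_j$ and $\widetilde P_j\le\widetilde R_j$. Summing over $j$ and applying Lemma 3.4 with $D=A+\eta J$, we obtain

$$\sum_j\mathcal D_j\ge\sum_jP_j^\top(A-\eta J)\widetilde P_j+\sum_jT_j^\top\Big(B-\frac Ar-\Big(2+\frac1r\Big)\eta J\Big)\widetilde T_j.$$

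The two matrices do not depend on $f$, $\widetilde f$ or $k$. As $\nu\to\infty$ they converge to $A$ and $B-A$, uniformly on $\Theta$. By (3.2) and compactness, all their entries are positive for large $\nu$, and then both sums are nonnegative. ■

## 5. Characterization of the limit covariances

Put $M_i=\overline M(Y_i,\theta_i)$. Given all the $\omega_j$ and $N_j$, the variables $X_i$ are independent with survival functions $S_{M_i}$. So the one and two dimensional distributions of (3.4) are determined by the means and covariances of the $M_i$, which we now compute.

**Lemma 5.1.** *We have $|\mathrm{Cov}(M_0^a,M_k^b)|\le c\nu r^k$ for $k\ge1$. Moreover,*

$$\Xi_\nu(\mu,B)=\Big(\mathbb EM_0-\bar y,\ A+\sum_{k\ne0}\mathrm{Cov}(M_0,M_k)\Big)$$

*is continuous on $\Theta$ and converges uniformly to $(\mu,B)$ as $\nu\to\infty$.*

**Proof:** We compare $M_i$ with the linear process $M_i^\circ=Y_i+\theta_i$. Put $\vartheta=\theta_0+L_0-\mu$. Using the generating functions of $L_0^a$ and $N_j^a$, and Hoeffding's lemma for the bounded variables $V_j^a-\mu^a$, we find

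$$\mathbb Ee^{\pm\nu\vartheta^a/2}\le\frac43\,e^{c\nu^2\kappa}\prod_{k\ge1}\Big(1-\frac{\nu^4w_k^2}4\Big)^{-1/\ell}\le\frac43\,e^{c\nu^2\kappa+\nu^4\kappa}\le c.$$

Hence $\mathbb E|\vartheta|^4\le c$, and the event $\{\max_a|\vartheta^a|>\delta/2\}$ has probability at most $ce^{-\delta\nu/4}$. Outside this event $M(Y_0,\theta_0+L_0)=Y_0+\theta_0+L_0$. The inequalities of Jensen and Cauchy-Schwarz then give

$$\big(\mathbb E|M_0-M_0^\circ|^2\big)^{1/2}\le ce^{-\delta\nu/16}.\tag{5.1}$$

As $\mathbb EM_0^\circ=\bar y+\mu$, the first component of $\Xi_\nu$ converges uniformly to $\mu$.

For $k\ge1$ write $\theta_k=r^{k-1}\theta_1+\theta_k'$. The pair $(Y_k,\theta'_k)$ is independent of $(Y_0,\theta_0)$. By Lemma 3.1 c), replacing $\theta_k$ by $\theta_k'$ changes $M_k^b$ by at most $\nu r^{k-1}|\theta_1|$. This proves the covariance bound, and the same argument applies to $M^\circ$. For fixed $\nu$, the series defining $\Xi_\nu$ thus converges uniformly on $\Theta$. Its terms and $\mathbb EM_0$ are continuous by dominated convergence, so $\Xi_\nu$ is continuous.

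Combining the covariance bounds with (5.1), and bounding a minimum by the geometric mean,

$$\sum_{k\ge1}\big|\mathrm{Cov}(M_0^a,M_k^b)-\mathrm{Cov}(M_0^{\circ a},M_k^{\circ b})\big|\le c\sum_{k\ge1}\min\big(\nu r^k,e^{-\delta\nu/16}\big)\le c\nu^{11/2}e^{-\delta\nu/32}\longrightarrow0.$$

Finally, since $\sum_kw_k=1$,

$$\sum_{k\in\mathbb Z}\mathrm{Cov}(M^\circ_0,M^\circ_k)=\mathrm{Cov}(Y_0+V_0+N_0)=B+\frac2\nu\,\mathrm{Id}.$$

The term with $k=0$ is $A+\mathrm{Cov}(\theta_0)=A+O(\kappa)$. So the second component converges uniformly to $B$. ■

We can now prove the main results.

**Theorem 5.2.** *Let $0<s_1<\dots<s_d<1$ and let $\Sigma$ be a symmetric positive definite matrix with $\Sigma_{ab}>\Gamma_0(s_a,s_b)$ for all $a,b$. There exists a sequence satisfying* (A1) *and* (A2) *for which*

$$\Gamma=\Gamma_0+\mathcal I(\Sigma-C).$$

*In particular, $\Gamma(s_a,s_b)=\Sigma_{ab}$ for all $a,b$.*

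**Proof:** Take $\nu$ so large that Theorem 4.2 applies and that $\Xi_\nu$ moves no point of $\Theta$ by more than the radius of $\Theta$. The continuous map $x\mapsto x-\Xi_\nu(x)+(0,B_*)$ then sends $\Theta$ into itself. By Brouwer's theorem it has a fixed point $(\mu,B)$, for which

$$\mathbb EM_0=\bar y,\qquad\sum_{k\ne0}\mathrm{Cov}(M_0,M_k)=B_*-A=\Sigma-C.$$

Consider (3.4) with these parameters. It is associated, and $\mathrm P(X_0>s)=S_{\bar y}(s)=1-s$, so (A1) holds. For $k\ge1$, conditional independence gives

$$\varphi_k(s,t)=\mathrm{Cov}\big(S_{M_0}(s),S_{M_k}(t)\big)=\mathcal I\,\mathrm{Cov}(M_0,M_k)(s,t).$$

Integrating and using Lemma 5.1 we get (A2). Summing over $k$ we get the formula for $\Gamma$. ■

**Theorem 5.3.** *The closure of $\mathcal C$ for uniform convergence on $[0,1]^2$ is $\mathcal K$.*

**Proof:** We know that $\mathcal K$ is closed and contains $\mathcal C$. Given $K\in\mathcal K$, take $s_a=a/(d+1)$ and $\Sigma_{ab}=K(s_a,s_b)+C_{ab}/d$. This matrix satisfies (3.1). The function $\Gamma\in\mathcal C$ given by Theorem 5.2 is $\Gamma_0$ plus the piecewise bilinear interpolation of $K-\Gamma_0+\Gamma_0/d$. By uniform continuity it converges uniformly to $K$ as $d\to\infty$. ■

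An element of $\mathcal K$ that we will use repeatedly is

$$K_*(s,t)=g(s)g(t),\qquad g(s)=\sqrt{s(1-s)}.$$

It has rank one, agrees with $\Gamma_0$ on the diagonal, and satisfies $K_*\ge\Gamma_0$ by the Cauchy-Schwarz inequality. It also shows that the closure in Theorem 5.3 is needed.

**Proposition 5.4.** *Suppose* (A1) *holds and $\sum_kc_k^{1/3}<\infty$. Extend $\Gamma$ by zero outside $[0,1]^2$ and put*

$$v(h)=\int_{\mathbb R}\big(\Gamma(s+h,s+h)-2\Gamma(s,s+h)+\Gamma(s,s)\big)\,ds.$$

*Then $\liminf_{x\downarrow0}x^{-2}\int_0^xv(h)\,dh\ge1/2$. Consequently $bK_*\in\mathcal K\setminus\mathcal C$ for every $b\ge1$.*

**Proof:** For $h>0$ we have $v=v_0+2\sum_{k\ge1}v_k$, where

$$v_k(h)=\int_{\mathbb R}\mathrm{Cov}\big(I_{(s,s+h]}(X_0),I_{(s,s+h]}(X_k)\big)\,ds.$$

The function $s\mapsto\mathrm P(s<X_0\le s+h)$ is at most $h$ and has integral $h$. Therefore $v_0(h)\ge h-h^2$ and $v_k(h)\ge-h^2$. For $k\ge1$, extending $\varphi_k\ge0$ by zero, we also have

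$$v_k(h)\ge-\int_{\mathbb R}\big(\varphi_k(s,s+h)+\varphi_k(s+h,s)\big)\,ds,$$

so that $\int_0^xv_k\ge-c_k$. It follows that

$$x^{-2}\int_0^xv(h)\,dh\ge\frac12-x-2\sum_{k\ge1}\min\big(x,c_k/x^2\big).$$

The $k$-th term is at most $c_k^{1/3}$, so the series tends to zero with $x$, by dominated convergence.

For $bK_*$ we would have $v(h)=b\int(g(s+h)-g(s))^2ds$. This is $o(h)$, because $g$, extended by zero, is uniformly continuous and of bounded variation. ■

We do not describe $\mathcal C$ itself, nor decide whether $bK_*$ can occur when $\sum_kc_k^{1/3}$ diverges.

**Remark 5.5.** Suppose the $X_i$ are nondecreasing functions of independent real variables $\eta_1,\eta_2,\dots$. The vector $S=\big(\sum_{i=1}^nI_{(s_a,1]}(X_i)\big)_a$ has covariance matrix $\frac12\sum_j\mathbb E(v_jv_j^\top)$, where $v_j$ is the change in $\mathbb E(S\mid\eta_1,\dots,\eta_j)$ when $\eta_j$ is resampled. The coordinates of $v_j$ have a common sign. So $(\Gamma(s_a,s_b))$ belongs to the closed convex cone generated by the matrices $vv^\top$, $v\ge0$. For $d\ge5$ some nonnegative definite matrices with nonnegative entries lie outside this cone (see [2]). Adding a small multiple of $C$ and then multiplying by a large constant gives a matrix outside the cone that satisfies (3.1). Thus Theorems 5.2 and 5.3 cannot be obtained with such sequences.

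## 6. Eigenvalues of the integral operator with kernel $\Gamma$

For $K\in\mathcal K$, let $\lambda(K)=(\lambda_1(K),\lambda_2(K),\dots)$ list the positive eigenvalues of the integral operator with kernel $K$ in nonincreasing order, completed with zeros if necessary. The Cramér-von Mises statistic has limit $\sum_j\lambda_j(\Gamma)\mathcal Z_j^2$, with $\mathcal Z_j$ independent and standard normal. The trace is the mean of this limit, and $\lambda_1$ determines the exponential rate of its tail. Under independence $\lambda_j=(\pi j)^{-2}$ and the trace is $1/6$.

**Theorem 6.1.** *The following hold:*

a) *the closure of $\big\{\big(\lambda_1(\Gamma),\sum_j\lambda_j(\Gamma)\big):\Gamma\in\mathcal C\big\}$ is $\{(x,y):x\ge\pi^{-2},\ y\ge\max(x,1/6)\}$;*

b) *every summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $\lambda_1-\lambda_2\ge1/6$ is a limit in $\ell^1$ of sequences $\lambda(\Gamma)$, $\Gamma\in\mathcal C$, and $1/6$ cannot be replaced by a smaller constant.*

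**Proof:** Uniform convergence in $\mathcal K$ implies convergence of each eigenvalue, by Weyl's inequality, and of the trace, by Mercer's theorem. Hence it implies convergence of $\lambda(K)$ in $\ell^1$. By Theorem 5.3 we may therefore replace $\mathcal C$ by $\mathcal K$.

For a), testing $K\ge\Gamma_0$ against $\sqrt2\sin\pi s$ gives $\lambda_1\ge\pi^{-2}$, and integrating along the diagonal shows that the trace is at least $1/6$. The trace is also at least $\lambda_1$.

Conversely, the kernels $(1-\tau)\Gamma_0+\tau K_*$, $0\le\tau\le1$, have trace $1/6$, and their largest eigenvalue moves continuously from $\pi^{-2}$ to $1/6$. The kernels $6xK_*$, $x\ge1/6$, give the pairs $(x,x)$. To raise the trace by $z>0$, add $\frac zm\sum_{i=1}^mf_i(s)f_i(t)$, where the $f_i$ are nonnegative, continuous, of unit $L^2$ norm and with disjoint supports in $(0,1)$. This changes $\lambda_1$ by at most $z/m$, and $m$ is arbitrary.

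For b) we adapt a construction of Soules [14] for nonnegative matrices. We may suppose that $\lambda_j=0$ for $j>m$. For $j\le m$ take a partition of $[0,1]$ into $j$ nondegenerate intervals, each partition refining the previous one. Put $\Pi_j(s,t)=\sum_Eg_E(s)g_E(t)$, where $E$ runs through the $j$-th partition and $g_E=gI_E/\|gI_E\|_2$. These are the kernels of nested orthogonal projections of ranks $1,\dots,m$. So

$$\sum_{j=1}^m(\lambda_j-\lambda_{j+1})\Pi_j$$

has the prescribed eigenvalues. Its first term is $6(\lambda_1-\lambda_2)K_*\ge\Gamma_0$. In the other terms, approximate each $g_E$ in $L^2$ by nonnegative continuous functions vanishing at 0 and 1. This gives kernels in $\mathcal K$, of bounded rank, whose eigenvalues converge to the prescribed ones. By a), the sequences $(\lambda_1,0,0,\dots)$ show that the constant is optimal. ■

In particular, the Cramér-von Mises limit under association can be arbitrarily close in distribution to $\mathcal Z_1^2/6$.

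## 7. Sharp bounds for two tests of fit

The Kolmogorov-Smirnov statistic, and Pearson's statistic for the cells of a fixed grid, converge in distribution to

$$\sup_s|G(s)|\qquad\text{and}\qquad\chi=\sum_{a=0}^d\frac{\big(G(s_{a+1})-G(s_a)\big)^2}{s_{a+1}-s_a},$$

respectively. Below, $\mathcal Z$ is a standard normal variable.

**Theorem 7.1.** *With the infima taken over all sequences satisfying* (A1) *and* (A2)*,*

a) *for every $x>0$,*

$$\inf\mathrm P\Big(\sup_s|G(s)|>x\Big)=\mathrm P(|\mathcal Z|>2x),$$

*and this is strictly smaller than the value under independence;*

b) *for every grid,*

$$\inf\mathbb E\chi=\sum_{a=0}^d\frac{\big(g(s_{a+1})-g(s_a)\big)^2}{s_{a+1}-s_a},$$

*which for $m$ cells of equal length is $\frac12\ln m+O(1)$.*

**Proof:** The lower bound in a) follows from $\Gamma(\frac12,\frac12)\ge\frac14$. For the upper bound use the functions $\Gamma$ built in the proof of Theorem 5.3 with $K=K_*$. Let $\beta$ be a Brownian bridge independent of $\mathcal Z$, and let the subscript $d$ denote linear interpolation on the grid. As $\beta_d$ and $\beta-\beta_d$ are independent, the corresponding $G$ is distributed as

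$$\mathcal Zg_d+d^{-1/2}\beta_d+(\beta-\beta_d).$$

Almost surely this converges uniformly to $\mathcal Zg$, whose supremum norm is $|\mathcal Z|/2$. The comparison with independence is strict because the event $\{|\beta(\frac12)|\le x<|\beta(\frac14)|\}$ has positive probability.

For b), write $p_a=s_{a+1}-s_a$ and $q_a=(g(s_{a+1})-g(s_a))/p_a$. Put $u_a=\Gamma(s_a,s_a)^{1/2}-g(s_a)$, so that $u_a\ge0$ and $u_0=u_{d+1}=0$. The triangle inequality in $L^2$ and a summation by parts give

$$\mathbb E\chi\ge\sum_{a=0}^d\frac{(p_aq_a+u_{a+1}-u_a)^2}{p_a}\ge\sum_{a=0}^dp_aq_a^2+2\sum_{a=1}^du_a(q_{a-1}-q_a).$$

The last sum is nonnegative because $g$ is concave. Conversely, for any $\eta>0$, Theorem 5.2 with $\Sigma_{ab}=K_*(s_a,s_b)+\eta C_{ab}$ gives $\mathbb E\chi=\sum_ap_aq_a^2+\eta d$.

For $m$ equal cells, the two extreme cells contribute less than 2. Each of the others contributes $g'(s)^2/m$ for some point $s$ of the cell. Since $g'(s)^2=\frac1{4s}+\frac1{4(1-s)}-1$, the total is $\frac12\ln m+O(1)$. ■

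The proof of a) also applies with $\ge x$ in place of $>x$, so it gives the infimum of the asymptotic size of the Kolmogorov-Smirnov test. At the usual $5\%$ critical value, $x\approx1.358$, this is approximately $0.0066$. By b) and Markov's inequality, at any fixed nominal level the infimum of the asymptotic size of Pearson's test with $m$ equiprobable cells is $O(\ln m/m)$.
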